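# Approximation Thresholds for the r-Allocation p-Hub Median Problem with Fixed Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the uncapacitated $r$-allocation $p$-hub median problem when the hubs are given, the distances form a metric, and the collection, transfer and distribution coefficients satisfy $0<\alpha\le\min\{\chi,\delta\}$. Mokhtar, Krishnamoorthy and Ernst proved that the problem is NP-hard for $r=2$. We show that for every fixed $r$ the best ratio achievable in polynomial time is exactly $1+2\alpha/(\chi+\delta)$, unless P = NP. When $r$ is part of the input the problem is strictly harder: it is NP-hard to achieve any constant ratio below $1+2\alpha(1+e^{-2})/(\chi+\delta)$. We attain this second ratio whenever $\chi$ and $\delta$ differ by a factor of at most $e+1/e-1\approx2.086$, a range that contains the usual benchmark coefficients. Both algorithms are deterministic and allow arbitrary non-negative access link costs. We also prove NP-hardness for every fixed pair $2\le r<p$, which includes 2-allocation with three hubs.

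**keywords:** Hub Location, $r$-Allocation, Approximation Algorithms, Hardness of Approximation, LP Rounding

## 1 Introduction

In a hub network, traffic is collected at a hub, transferred at a discount to another hub, and then distributed to its destination. The classical models allow a node to use either one hub or all of them (O'Kelly [17], Campbell [6]). Yaman [21] introduced the intermediate model in which a node uses at most $r$ hubs; see Espejo et al. [10] for a recent account. Motivated by survivability, Mokhtar et al. [16] required exactly two hubs per node and charged a fixed cost for each access link.

The allocation decision is difficult even after the hubs have been located. Sohn and Park [19] showed that single allocation is NP-hard with three given hubs. Mokhtar et al. [16, Theorem 2.1] deduced that 2-allocation with given hubs is NP-hard, by adding a hub that every node is forced to use, and they indicated an induction for larger $r$. This argument needs at least $r+2$ hubs and gives no lower bound on the approximation ratio.

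Approximation algorithms for given hubs have concentrated on $r=1$. Under triangle inequality assumptions, Iwasa et al. [13] obtained a deterministic 3-approximation and a randomised 2-approximation. Further guarantees are known for special cost structures (Ando and Matsui [3], Ge et al. [12], Kuroki and Matsui [15]). Benedito and Pedrosa [5] and Jost [14] approximate single and multiple allocation problems in which the hubs must also be chosen. We are not aware of a published tight bound for general metrics and given hubs, for any $r$.

In this paper we obtain such bounds, for metric distances and $0<\alpha\le\min\{\chi,\delta\}$. When $\chi=\delta=1$, for example, the threshold is $1+\alpha$ for every fixed $r$, and it is $1+(1+e^{-2})\alpha$ when $r$ is part of the input. The case $r=2$ turns the NP-hardness theorem of [16] into an exact threshold. The case $r=1$, $\alpha=1$ shows that the factor 2 of [13] is optimal unless P = NP.

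The constant $e^{-2}$ has a simple explanation. When $r$ is large, rounding may leave a node with none of the hubs that the relaxation used for a given demand. This happens with probability at most $1/e$. The demand needs one detour if either endpoint keeps such a hub, and two detours if both fail. We show that this additional loss is unavoidable.

We use several known tools. For $r=1$ our algorithm is essentially the LP rounding of Iwasa et al. [13]. For general $r$ we add an estimate familiar from facility location (Chudak and Shmoys [7]) and pipage rounding (Ageev and Sviridenko [1]). The reductions adapt the prover system of Chuzhoy and Naor [8] for metric labeling and the covering construction of Feige [11]. They also use moment-curve graphs related to those of Wenger [20] and to the small-bias sets of Alon et al. [2]. The new ingredients are a relaxation conditioned on the nearest allocated hub, and a product construction in which the labeling loss and the covering loss add up.

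Section 2 states the problem and the three main theorems, and settles the case of a fixed number of hubs. Section 3 gives the algorithms, and Section 4 proves the lower bounds.

## 2 Problem Statement

The input consists of a set $N$ of $n$ nodes with a symmetric metric $d$, a set $H\subseteq N$ of $p$ hubs, demands $W_{ij}\ge0$, access link costs $G_{ik}\ge0$, and an integer $1\le r\le p$. All data are rational. One unit of flow on the path $i-k-l-j$, where $k=l$ is allowed, costs
$$C_{ijkl}=\chi d_{ik}+\alpha d_{kl}+\delta d_{lj}.$$
Throughout the paper, $\chi,\alpha,\delta$ are fixed rationals with $0<\alpha\le\min\{\chi,\delta\}$.

### 2.1 Mathematical Formulation

An *allocation* gives each node $i$ a set $S_i\subseteq H$ of exactly $r$ hubs. The *fixed-hub $r$-allocation problem* (FrAP) asks for an allocation minimising
$$\sum_{i\in N}\sum_{k\in S_i}G_{ik}+\sum_{i,j\in N}W_{ij}\min_{k\in S_i,\ l\in S_j}C_{ijkl}.\tag{1}$$
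For $r=2$ this is the problem U2ApHMP of [16], with the hubs fixed and their constant establishment cost omitted. If $G=0$, additional links never increase the cost, so FrAP then has the same optimum as the version with at most $r$ hubs per node.

### 2.2 Complexity of FrAP

Put
$$\rho_0=1+\frac{2\alpha}{\chi+\delta},\qquad \rho_1=1+\frac{2\alpha(1+e^{-2})}{\chi+\delta}.$$

**Theorem 2.1.** *For every fixed $r\ge1$, with $p$ part of the input, FrAP has a deterministic polynomial-time $\rho_0$-approximation algorithm. For every $\varepsilon>0$, approximation within $\rho_0-\varepsilon$ is NP-hard, even if $G=0$ and all demands are 0 or 1.*

**Theorem 2.2.** *Let $r$ and $p$ be part of the input. For every $\varepsilon>0$, it is NP-hard to approximate FrAP within $\rho_1-\varepsilon$, even if $G=0$ and all demands are 0 or 1. There is a deterministic polynomial-time algorithm with ratio*
$$\max\Big\{\rho_1,\ 1+\frac{2\alpha}{e\min\{\chi,\delta\}}\Big\},$$
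*which equals $\rho_1$ if $\max\{\chi,\delta\}\le(e+1/e-1)\min\{\chi,\delta\}$.*

The last condition holds for both pairs $(\chi,\delta)=(1,1)$ and $(3,2)$ used in the experiments of [16]. These two theorems are proved in Sections 3 and 4. Exact optimisation is hard as soon as there is one more hub than a node may use.

**Theorem 2.3.** *For all fixed $r$ and $p$ with $2\le r<p$, FrAP is NP-hard, even if $G=0$.*

*Proof.* We reduce from 3-terminal cut, which is NP-hard (Dahlhaus et al. [9]). Given a graph with terminals $t_1,t_2,t_3$, one must colour the vertices with $1,2,3$ so that $t_k$ has colour $k$ and the number of bichromatic edges is minimum.

Let $H=\{1,\dots,p\}$, call $1,2,3$ the *core* hubs, and let $F=\{4,\dots,r+1\}$, which is empty for $r=2$. The non-hubs are the vertices of the graph, together with a node $w_{uv,k}$ for each edge $uv$ and each core hub $k$. Put $\theta=\alpha/(\chi+\delta)$. Each vertex is at distance 1 from all core hubs, and $w_{uv,k}$ is at distance 1 from $k$. Every other distance between a non-hub and a hub is $1+\theta$. The remaining distances between distinct nodes are 2. All these values lie in $[1,2]$, so they define a metric.

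Hubs will only receive flow. Since $\alpha\le\delta$, we may assume that every hub is allocated to itself, and that a unit of flow from a non-hub $i$ to a hub $h$ costs $\min_{k\in S_i}(\chi d_{ik}+\alpha d_{kh})$. This equals $\chi d_{ih}$ if $h\in S_i$. Otherwise it is at least $\chi+2\alpha>\chi d_{ih}+\alpha$. A large demand from $i$ to $h$ therefore forces $h\in S_i$.

In this way we force $F\subseteq S_i$ for every non-hub $i$, and $\{1,2,3\}\setminus\{k\}\subseteq S_{t_k}$ for each $k$. These requirements are compatible. It suffices that $\alpha$ times each forcing demand exceed the largest possible cost of the other flows. The forcing flows then contribute a constant to every optimal allocation.

The other flows are as follows. For $w=w_{uv,k}$, send one unit from each of $u$ and $v$ to $w$. Also send $\delta\theta/(2\alpha-\chi\theta)$ units from $w$ to each core hub $k'\ne k$. Their base costs per unit are $\chi+\delta$ and $\chi(1+\theta)$, respectively. We measure the excess over the base cost in multiples of $\delta\theta$.

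- The flow from $u$ to $w$ has excess 0 if $k\in S_u\cap S_w$. Otherwise its excess is at least 1, with equality if $S_u$ and $S_w$ share a core hub. The same holds for $v$.
- The flow from $w$ to $k'$ has excess 0 if $k'\in S_w$. Otherwise its excess is at least 1, with equality if $k\in S_w$.

Since $F\subseteq S_i$, each non-hub $i$ omits some core hub $o_i$, and $o_{t_k}=k$. The four flows at $w$ have total excess at least 2 if $o_w=k$, and at least $1+[o_u=k]+[o_v=k]$ otherwise. In either case the excess is at least $1+[k\in\{o_u,o_v\}]$.

Conversely, every colouring $o$ of the vertices with $o_{t_k}=k$ attains these bounds. Choose $o_w=k$ exactly when $k\in\{o_u,o_v\}$, and let $S_i=F\cup(\{1,2,3\}\setminus\{o_i\})$. Summing over $k$, the edge $uv$ contributes $4+[o_u\ne o_v]$. Thus an optimal allocation yields a minimum 3-terminal cut. □

## 3 A Rounding Method

Both algorithms first select for each node an *anchor*, which plays the role of its nearest allocated hub. They then select the remaining $r-1$ hubs.

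### 3.1 A Relaxation with Anchors

A *state* of node $i$ is a pair $s=(h(s),K(s))$ such that $h(s)\in K(s)\subseteq H$, $|K(s)|\ge r$, and $h(s)$ is a member of $K(s)$ nearest to $i$. We use one of two families of states.

- The *fine* family consists of the states with $|K(s)|=r$. It has polynomial size when $r$ is fixed.
- The *coarse* family consists of the states with $K(s)=\{k\in H:d_{ik}\ge d_{ih(s)}\}$. It has at most $p$ states per node.

For either family, consider the following linear program. All variables are non-negative, $s$ ranges over the states of the relevant node, and $x,u,v$ are defined for $i\ne j$.
$$\text{LP:}\quad\min\ \sum_{i,s,k}G_{ik}z_{isk}+(\chi+\delta)\sum_{i,s}W_{ii}d_{ih(s)}y_{is}+\sum_{i\ne j}\sum_{k,l}W_{ij}C_{ijkl}x_{ijkl}$$
subject to, for all values of the free indices,
$$\sum_s y_{is}=1,\qquad \sum_k z_{isk}=r\,y_{is},\qquad z_{isk}\le y_{is},\tag{2}$$
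$$z_{ish(s)}=y_{is},\qquad z_{isk}=0\ \text{ if }k\notin K(s),\tag{3}$$
$$\sum_k u_{ijsk}=y_{is},\qquad u_{ijsk}\le z_{isk},\qquad \sum_s u_{ijsk}=\sum_l x_{ijkl},\tag{4}$$
$$\sum_l v_{ijsl}=y_{js},\qquad v_{ijsl}\le z_{jsl},\qquad \sum_s v_{ijsl}=\sum_k x_{ijkl}.\tag{5}$$

Given an allocation, choose for each $i$ a state $s$ with $h(s)\in S_i\subseteq K(s)$. The indicators of these states, of the allocated hubs and of the cheapest routes satisfy (2)–(5). Their objective value equals (1), because the cheapest route from $i$ to itself uses only its nearest allocated hub. Hence LP is a relaxation of FrAP. With coarse states it has $O(n^2p^2)$ variables for every $r$.

### 3.2 Bounding the Routing Cost

Suppose each node $i$ has an anchor $h_i$ and a vector $\zeta_i\in[0,1]^H$ with $\zeta_{ih_i}=1$ and $\sum_k\zeta_{ik}=r$. Let $R_i$ contain each hub $k$ with probability $\zeta_{ik}$, independently for all $i$ and $k$. For $i\ne j$ define
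$$Y_{ij}=\min\Big\{\min_{k\in R_i}C_{ijkh_j},\ \min_{l\in R_j}C_{ijh_il}\Big\},$$
and put
$$\Phi(h,\zeta)=\sum_{i,k}G_{ik}\zeta_{ik}+(\chi+\delta)\sum_iW_{ii}d_{ih_i}+\sum_{i\ne j}W_{ij}\,\mathbb E\,Y_{ij}.$$
If $\zeta$ is integral, it describes an allocation of cost at most $\Phi(h,\zeta)$.

**Lemma 3.1.** *Let $R$ contain each $k\in H$ independently with probability $\zeta_k$. Let $\mu\le\zeta$ be a probability vector, let $\varphi:H\to\mathbb R_{\ge0}$, and let $Z\ge0$. Then, for $\kappa=1/e$,*
$$\mathbb E\min\Big\{Z,\min_{k\in R}\varphi(k)\Big\}\le(1-\kappa)\sum_k\mu_k\varphi(k)+\kappa Z.$$
*If $\zeta$ is integral, the inequality holds with $\kappa=0$.*

*Proof.* Put $\mu(t)=\sum_{k:\varphi(k)\le t}\mu_k\in[0,1]$. The probability that $R$ contains no $k$ with $\varphi(k)\le t$ is at most $e^{-\mu(t)}$. By convexity this is at most $1-(1-1/e)\mu(t)$. Integrate over $[0,Z]$ and use
$$\int_0^Z\mu(t)\,dt=\sum_k\mu_k\max\{Z-\varphi(k),0\}\ge Z-\sum_k\mu_k\varphi(k).$$
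If $\zeta$ is integral, then $R$ contains the support of $\mu$, which gives the second claim. □

Take an optimal solution of LP. Independently for each $i$, choose state $s$ with probability $y_{is}$, and set $h_i=h(s)$ and $\zeta_{ik}=z_{isk}/y_{is}$. For fine states, (2) and (3) force $\zeta$ to be integral. Accordingly, let $\kappa=0$ for fine states and $\kappa=1/e$ for coarse states.

**Lemma 3.2.** *The expectation of $\Phi(h,\zeta)$ is at most $\rho(\kappa)$ times the value of LP, where*
$$\rho(\kappa)=1+2\alpha\max\Big\{\frac{1+\kappa^2}{\chi+\delta},\ \frac{\kappa}{\min\{\chi,\delta\}}\Big\}.$$

*Proof.* The first two sums in $\Phi$ equal the corresponding LP terms in expectation. Fix $i\ne j$ and write $h=h_i$, $g=h_j$. Draw $(k,l)$ from the distribution $(x_{ijkl})_{k,l}$, independently of the states, and put
$$\bar a=\mathbb E\,d_{ik},\qquad\bar b=\mathbb E\,d_{lj},\qquad\bar C=\mathbb E\,C_{ijkl}\ge\chi\bar a+\delta\bar b.$$
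By (3) and (4),
$$\bar a=\sum_{s,k}u_{ijsk}d_{ik}\ge\sum_s y_{is}d_{ih(s)}=\mathbb E\,d_{ih}.$$
Similarly $\bar b\ge\mathbb E\,d_{jg}$.

Replacing the first hub $k$ of a route by $h$ increases its cost by at most $\chi(d_{ih}-d_{ik})+\alpha(d_{ih}+d_{ik})$. This has expectation at most $2\alpha\bar a$. The same reasoning applies at the other end, so
$$\mathbb E\,C_{ijhl}\le\bar C+2\alpha\bar a,\qquad \mathbb E\,C_{ijkg}\le\bar C+2\alpha\bar b,\qquad \mathbb E\,C_{ijhg}\le\bar C+2\alpha(\bar a+\bar b).\tag{6}$$

Condition on the states $s$ of $i$ and $s'$ of $j$. For fixed $R_i$, apply Lemma 3.1 to $R_j$ with $\mu_l=v_{ijs'l}/y_{js'}$, $\varphi(l)=C_{ijhl}$ and $Z=\min_{k\in R_i}C_{ijkg}$. Next apply it to $R_i$ with $\mu_k=u_{ijsk}/y_{is}$, $\varphi(k)=C_{ijkg}$ and $Z=C_{ijhg}$, recalling that $h\in R_i$. Finally, average over the independent states $s$ and $s'$. By the last equations in (4) and (5), and then by (6),
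$$\begin{aligned}\mathbb E\,Y_{ij}&\le(1-\kappa)\,\mathbb E\,C_{ijhl}+\kappa(1-\kappa)\,\mathbb E\,C_{ijkg}+\kappa^2\,\mathbb E\,C_{ijhg}\\&\le\bar C+2\alpha\big[(1+\kappa^2)\bar a+\kappa(\bar b-\bar a)\big].\end{aligned}$$
If $\bar a\le\bar b$, compare the bracket term by term with $\bar C\ge(\chi+\delta)\bar a+\delta(\bar b-\bar a)$. This gives $\mathbb E\,Y_{ij}\le\rho(\kappa)\bar C$. If $\bar a>\bar b$, exchange the roles of the two ends. □

### 3.3 Rounding Deterministically

---

**Algorithm 1:** Rounding for FrAP

1. Solve LP with the chosen family of states.
2. Fix the states one node at a time, each time minimising the conditional expectation of $\Phi$ over the states with $y_{is}>0$.
3. While some $\zeta_i$ is not integral, choose two fractional coordinates $k,k'$. Replace them by $\zeta_{ik}+t$ and $\zeta_{ik'}-t$. Of the two extreme values of $t$ that keep both in $[0,1]$, use one that minimises $\Phi$.
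4. Return $S_i=\{k:\zeta_{ik}=1\}$ for all $i$.

---

**Theorem 3.3.** *Algorithm 1 returns an allocation of cost at most $\rho(\kappa)$ times the value of LP. Its running time is polynomial in the input size and the number of states.*

*Proof.* For given states, $\mathbb E\,Y_{ij}$ is computed by sorting the $2p$ candidate routes and finding the probability that each is the first available one. Every term of $\Phi$ depends on at most two states. Step 2 therefore takes polynomial time, and by Lemma 3.2 it ends with $\Phi$ at most $\rho(\kappa)$ times the value of LP.

Since $\sum_k\zeta_{ik}=r$, a non-integral $\zeta_i$ has at least two fractional coordinates. Write $\mathbb E\,Y_{ij}=\int_0^\infty\Pr(Y_{ij}>\tau)\,d\tau$. The integrand is a product of factors $1-\zeta_{ik}$ and $1-\zeta_{jl}$ over distinct coordinates. As a function of $t$ in Step 3, it is either affine or a non-negative multiple of $(1-\zeta_{ik}-t)(1-\zeta_{ik'}+t)$. It is therefore concave, and the same holds for $Y_{ji}$. Thus $\Phi$ is concave in $t$, and Step 3 never increases it.

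Each iteration makes another coordinate integral and preserves a common denominator of the coordinates. Integral coordinates, including the anchors, never change. After at most $np$ iterations we obtain an allocation of cost at most $\Phi$. □

We have $\rho(0)=\rho_0$, and $\rho(1/e)$ is the ratio in Theorem 2.2. The latter equals $\rho_1$ exactly when $\chi+\delta\le(e+1/e)\min\{\chi,\delta\}$. This proves the algorithmic parts of Theorems 2.1 and 2.2.

## 4 Hardness Results

A *label cover* instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge $uv$. A labelling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges that a labelling satisfies. We use the following standard consequence of the PCP and parallel repetition theorems.

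**Theorem 4.1** (Arora et al. [4], Raz [18]; see Feige [11] for regularity). *For every $\gamma>0$ there are finite alphabets for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\gamma$. This holds even when vertices on the same side all have the same degree.*

### 4.1 A Multi-Prover System

We use a symmetric version of the system of Chuzhoy and Naor [8]. There are $m\ge2$ provers, and $P$ is the set of ordered pairs of distinct provers. A *seed* is a tuple $\omega\in E^P$. We write $\pi^\omega_{ab}$ for the map of the edge $\omega_{ab}$.

The *query* $q_c(\omega)$ to prover $c$ records the index $c$. In coordinate $(a,b)$ it shows

- the $U$-end of $\omega_{ab}$ if $c=a$;
- the $V$-end of $\omega_{ab}$ if $c=b$;
- the whole edge $\omega_{ab}$ otherwise.

All provers have the same number $Q$ of possible queries. By regularity, a uniform seed gives each prover a uniform query.

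A label of a seed is a tuple $\lambda\in\Sigma_U^P$. A label of a query to $c$ is a tuple whose coordinate $(a,b)$ lies in $\Sigma_V$ if $c=b$, and in $\Sigma_U$ otherwise. A label $\lambda$ of $\omega$ induces a label $\lambda|_c$ of $q_c(\omega)$, obtained by applying $\pi^\omega_{ab}$ in the coordinates with $b=c$.

We call seeds and queries *sites*. Let $\Lambda$ be the graph whose vertices are the labelled sites and whose edges join $(\omega,\lambda)$ to $(q_c(\omega),\lambda|_c)$.

If the value is 1, a satisfying labelling gives each site a *canonical* label. In each coordinate, use the label of the vertex shown, or of the $U$-end of the edge shown. The canonical labels of $\omega$ and $q_c(\omega)$ are adjacent in $\Lambda$.

Now suppose that the value is at most $\gamma$ and that every site has a list of at most $M$ labels. Call $\omega$ *exceptional* if, for some $(a,b)\in P$, there are listed labels $A$ of $q_a(\omega)$ and $B$ of $q_b(\omega)$ with $\pi^\omega_{ab}(A_{ab})=B_{ab}$. Given an integer $T\ge2$, call $(\omega,c)$ *near* if some listed labels of $\omega$ and $q_c(\omega)$ are joined in $\Lambda$ by a path of at most $T$ edges.

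**Lemma 4.2.** *Under these assumptions:*

1. *The fraction of exceptional seeds is at most $m^2M^2\gamma$.*
2. *The fraction of near pairs is at most $M(2T+1)/m+m^2M^2\gamma$.*

*Proof.* Fix $(a,b)$ and all coordinates of $\omega$ except $\omega_{ab}=uv$. Then $q_a(\omega)$ depends only on $u$, and $q_b(\omega)$ only on $v$. Label each vertex by coordinate $(a,b)$ of a random member of the corresponding list, or arbitrarily if the list is empty. Every edge that makes $\omega$ exceptional through $(a,b)$ is satisfied with probability at least $1/M^2$. Such edges therefore form a fraction at most $M^2\gamma$. A union bound over $P$ proves the first claim.

For the second claim we use two invariants of coordinate $(a,b)$. A vertex of $\Lambda$ that is not a labelled query to $b$ has an entry of $\Sigma_U$ in this coordinate. This entry is constant along every path that avoids prover $b$. A vertex that is not a labelled query to $a$ determines a member of $\Sigma_V$: its entry if it belongs to prover $b$, and otherwise the image of its entry under the map of the edge shown. This member is constant along every path that avoids prover $a$. Both statements follow from the definition of the edges of $\Lambda$.

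Fix a non-exceptional seed $\omega$ and one listed label $\lambda$ of it. Let $J$ be the set of provers $c$ for which a path of at most $T$ edges joins $(\omega,\lambda)$ to a listed label $A^c$ of $q_c(\omega)$. Fix one such path for each $c\in J$.

Take distinct $a,b\in J$. If the path for $a$ avoids prover $b$, and the path for $b$ avoids prover $a$, then
$$A^a_{ab}=\lambda_{ab},\qquad A^b_{ab}=\pi^\omega_{ab}(\lambda_{ab}).$$
This would make $\omega$ exceptional. Hence, for each pair in $J$, one of the two paths visits the other prover. A path visits at most $T$ provers, so $\binom{|J|}{2}\le T|J|$ and $|J|\le2T+1$. There are at most $M$ choices of $\lambda$, and the claim follows. □

### 4.2 A Fixed Number of Allocations

Both reductions build networks of the following form. The hubs are partitioned into non-empty sets $H_i$, one *owned* by each non-hub $i$. We form a graph with

- an edge of length 1 from $i$ to every hub in $H_i$;
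- a *long* edge of length 4 between every two hubs;
- *short* edges of length $4/T$ between specified pairs of hubs.

The metric $d$ is the shortest path distance in this graph. All demands are between non-hubs, and $G=0$. We write $d(S,S')$ for the least distance between members of two sets.

**Lemma 4.3.** *In such a network with $p\ge r$, the optimum of FrAP equals the minimum of*
$$\sum_{i,j}W_{ij}\big(\chi+\delta+\alpha\,d(S_i,S_j)\big)\tag{7}$$
*over non-empty sets $S_i\subseteq H_i$ with $|S_i|\le r$, one for each non-hub $i$.*

*Proof.* Such sets can be padded to an allocation of cost at most (7). Conversely, take any allocation. Replace each $k\in S_i$ by the first hub $k'\in H_i$ on a shortest path from $i$ to $k$, so that $d_{ik}=1+d_{k'k}$. Since $\alpha\le\min\{\chi,\delta\}$,
$$C_{ijkl}\ge\chi+\delta+\alpha(d_{k'k}+d_{kl}+d_{ll'})\ge\chi+\delta+\alpha d_{k'l'}.$$
The resulting sets give a value of (7) no larger than the cost of the allocation. □

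*Proof of the lower bound in Theorem 2.1.* Let $0<\eta<1/2$ and $T=\lceil1/\eta\rceil$. Choose $m\ge r$, and then $\gamma$, so that the bound in Lemma 4.2(2) with $M=r$ is at most $\eta$.

The non-hubs are the sites. Each site owns its labelled copies in $\Lambda$, and the short edges are the edges of $\Lambda$. For every $(\omega,c)$, send one unit from $\omega$ to $q_c(\omega)$. The network has polynomial size, and $p\ge r$.

If the value is 1, the canonical labels give an average cost per demand of at most $\chi+\delta+4\alpha\eta$.

If the value is at most $\gamma$, regard the sets in (7) as lists. A path of length less than 2 between hubs contains no long edge and no non-hub. It is therefore a path in $\Lambda$ with fewer than $T$ edges. By Lemma 4.2, the average cost is at least $\chi+\delta+2\alpha(1-\eta)$.

The ratio of these two bounds tends to $\rho_0$ as $\eta\to0$. □

### 4.3 An Unbounded Number of Allocations

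We now force a second detour on a fraction of about $e^{-2}$ of the demands. The first tool is the covering construction of Feige [11], which we analyse for twice the intended number of sets.

Let $\Omega$ consist of all pairs $(\omega,f)$, where $\omega$ is a seed and $f:\Sigma_V^P\to\{1,\dots,m\}$. For a label $A$ of $q_c(\omega)$, obtain $\tau(\omega,c,A)\in\Sigma_V^P$ from $A$ by applying $\pi^\omega_{ab}$ in all coordinates with $b\ne c$. For each query $q$ to a prover $c$ and each label $A$ of $q$, define
$$\sigma(q,A)=\{(\omega,f)\in\Omega:\ q_c(\omega)=q,\ f(\tau(\omega,c,A))=c\}.$$
Let $\mathcal F$ be this indexed family of sets, and put $r=mQ$.

**Lemma 4.4.** *Every set in $\mathcal F$ has $|\Omega|/r$ elements. If the value is 1, then $r$ of the sets cover $\Omega$. If the value is at most $\gamma$, then for every positive integer $M'$, any collection of at most $2r$ sets leaves uncovered a fraction of $\Omega$ of at least*
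$$(1-1/m)^{2m}-2m/M'-m^2M'^2\gamma.\tag{8}$$

*Proof.* A uniform element of $\Omega$ lies in a given set with probability $1/(Qm)$. If the value is 1, take the $mQ$ sets given by the canonical labels. For each $\omega$, all $m$ provers then yield the same tuple $\tau$. The element $(\omega,f)$ is covered by the set of prover $f(\tau)$.

Suppose the value is at most $\gamma$. A collection of at most $2r$ sets gives a list to each query. Let $\nu(\omega)$ be the total length of the lists of $q_1(\omega),\dots,q_m(\omega)$. Then $\mathbb E\,\nu\le2r/Q=2m$, so $\Pr(\nu>M')\le2m/M'$. Apply Lemma 4.2(1) after emptying all lists longer than $M'$.

If $\nu(\omega)\le M'$ and $\omega$ is not exceptional, then listed labels of different provers yield different tuples $\tau$. For $(\omega,f)$ to be uncovered, $f$ must then avoid just one value at each of at most $\nu(\omega)$ arguments. This has probability at least $(1-1/m)^{\nu(\omega)}$. Subtracting the fraction of all other seeds and applying Jensen's inequality gives (8). □

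The second tool attaches an element of $\Omega$ to each demand. It must exclude shortcuts through other elements. It must also prevent the two endpoints from coordinating which elements they cover.

Let $\mathbb F$ be a field of prime order with $T^2|\Omega|<|\mathbb F|\le2T^2|\Omega|$. Choose disjoint sets $X_o\subseteq\mathbb F$ of size $T^2$, one for each $o\in\Omega$. Put
$$\Gamma=\mathbb F^T,\qquad\psi(x)=(1,x,\dots,x^{T-1}),\qquad D_o=\{y\,\psi(x):x\in X_o,\ y\in\mathbb F\setminus\{0\}\}.$$
A vector $y\psi(x)$ with $y\ne0$ determines $x$ and $y$. Hence the sets $D_o$ are disjoint and have equal size. Each is closed under negation.

**Lemma 4.5.** *For every $o\in\Omega$:*

1. *If a member of $D_o$ is a sum of fewer than $T$ vectors from $\bigcup_{o'}D_{o'}$, then one of these vectors lies in $D_o$.*
2. *If $\xi\in\Gamma$ and $\beta\in D_o$ are independent and uniform, then for all $f,g:\Gamma\to[0,1]$,*
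$$\mathbb E[f(\xi)g(\xi+\beta)]\ge\mathbb E f\cdot\mathbb E g-1/T.$$

*Proof.* By the Vandermonde determinant, any $T$ distinct vectors $\psi(x)$ are linearly independent. This gives the first claim.

For the second, let $\vartheta$ be a primitive complex root of unity of order $|\mathbb F|$. The characters $\xi\mapsto\vartheta^{\langle t,\xi\rangle}$, for $t\in\Gamma$, form an orthonormal eigenbasis of the operator $g\mapsto\mathbb E_\beta\,g(\cdot+\beta)$. For $t\ne0$, the polynomial $\langle t,\psi(x)\rangle$ has fewer than $T$ roots, so it vanishes on a fraction $\phi<1/T$ of $X_o$. The corresponding eigenvalue is
$$\phi-\frac{1-\phi}{|\mathbb F|-1},$$
whose absolute value is at most $1/T$. Now apply the Cauchy–Schwarz inequality to the mean-zero parts of $f$ and $g$. □

*Proof of the lower bound in Theorem 2.2.* Let $0<\eta<1/2$ and $T=M=\lceil1/\eta\rceil$. Choose $m$, then $M'$, and then $\gamma$, so that the bound in Lemma 4.2(2) is at most $\eta$ and (8) is at least $e^{-2}-\eta$. These parameters and the alphabets are constants. Hence $\Lambda$, $\Omega$, $\mathcal F$ and $\Gamma$ can be constructed in polynomial time.

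We build a network as in Section 4.2, with $r=mQ$. The non-hubs are the pairs $(w,\xi)$, where $w$ is a site and $\xi\in\Gamma$. The node $(w,\xi)$ owns a hub $(w,\xi,\lambda,\sigma)$ for every label $\lambda$ of $w$ and every $\sigma\in\mathcal F$. We say that this hub *carries* $\sigma$. Note that $p\ge|\mathcal F|\ge r$.

For every seed $\omega$, prover $c$, element $o\in\Omega$, vector $\xi\in\Gamma$ and vector $\beta\in D_o$, send one unit from
$$i=(\omega,\xi)\quad\text{to}\quad j=(q_c(\omega),\xi+\beta).$$
Different choices give different pairs $(i,j)$. For each such demand, each label $\lambda$ of $\omega$ and each $\sigma\in\mathcal F$ containing $o$, add a short edge between
$$(\omega,\xi,\lambda,\sigma)\quad\text{and}\quad(q_c(\omega),\xi+\beta,\lambda|_c,\sigma).$$

Suppose the value is 1. Give each non-hub the $r$ hubs that combine its canonical label with the $r$ covering sets of Lemma 4.4. Every demand is then served by one short edge. The average cost is at most
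$$\chi+\delta+4\alpha\eta.\tag{9}$$

Suppose now that the value is at most $\gamma$, and take any sets $S_i$ as in Lemma 4.3. Let $L_o(i)$ be the set of labels of those hubs in $S_i$ that carry a set containing $o$. For a uniformly random demand, with endpoints $i,j$ and element $o$, consider two events:

- $\mathcal N$: a label in $L_o(i)$ and a label in $L_o(j)$ are within $T$ edges of each other in $\Lambda$;
- $\mathcal U$: both $L_o(i)$ and $L_o(j)$ are empty.

We claim that
$$d(S_i,S_j)\ge2(1-\mathbf 1_{\mathcal N})+2\cdot\mathbf 1_{\mathcal U}.\tag{10}$$
This is clear if $d(S_i,S_j)\ge4$. Otherwise take closest hubs $k\in S_i$ and $l\in S_j$, and a shortest path between them. The path has no long edge, fewer than $T$ short edges, and at most one non-hub. Both ends of a short edge carry the same set. Thus every short edge on the path carries the set of $k$ or the set of $l$.

Passing through a non-hub leaves the $\Gamma$-coordinate unchanged. A short edge changes it by a member of some $D_{o'}$, where $o'$ lies in the set that the edge carries. These changes sum to $\beta\in D_o$. By Lemma 4.5(1) and the disjointness of the sets $D_{o'}$, the element $o$ lies in the set of $k$ or of $l$. Hence $\mathcal U$ fails, which proves (10) when $d_{kl}\ge2$.

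If $d_{kl}<2$, the path has no non-hub. Then $k$ and $l$ carry the same set, this set contains $o$, and the path projects to a walk in $\Lambda$. So $\mathcal N$ holds as well, and (10) follows.

We next bound $\Pr(\mathcal N)$. Each set in $\mathcal F$ contains a fraction $1/r$ of $\Omega$, so $\mathbb E_o|L_o(i)|\le1$ for every non-hub $i$. In a random demand, $o$ is uniform and independent of $i$. It is also independent of $j$, because $\xi+\beta$ is uniform for each fixed $o$ and $\beta$. Therefore one of $L_o(i)$, $L_o(j)$ has more than $M$ members with probability at most $2/M\le2\eta$.

Fix $o$, $\xi$ and $\beta$. Give each seed $\omega$ the list $L_o(\omega,\xi)$ and each query $q$ the list $L_o(q,\xi+\beta)$, and empty all lists longer than $M$. By Lemma 4.2(2), at most a fraction $\eta$ of the pairs $(\omega,c)$ are near. Consequently
$$\Pr(\mathcal N)\le3\eta.\tag{11}$$

To bound $\Pr(\mathcal U)$, fix $(\omega,c)$ instead. Let $f_o(\xi)$ and $g_o(\xi)$ indicate that $L_o(\omega,\xi)$ and $L_o(q_c(\omega),\xi)$, respectively, are empty. By Lemma 4.5(2),
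$$\Pr(\mathcal U\mid\omega,c)\ge\mathbb E_{\xi,\xi'}\,\mathbb E_o\big[f_o(\xi)g_o(\xi')\big]-\eta,$$
where $\xi$ and $\xi'$ are independent and uniform. For fixed $\xi,\xi'$, the inner expectation is the fraction of $\Omega$ left uncovered by the at most $2r$ sets selected at the two nodes. Lemma 4.4 now gives
$$\Pr(\mathcal U)\ge e^{-2}-2\eta.\tag{12}$$

By Lemma 4.3 and (10)–(12), every allocation has average cost at least
$$\chi+\delta+2\alpha(1+e^{-2}-5\eta).$$
The ratio of this bound to (9) tends to $\rho_1$ as $\eta\to0$. □

## 5 Conclusions

For metric distances and $0<\alpha\le\min\{\chi,\delta\}$, allocation to given hubs has approximation threshold $1+2\alpha/(\chi+\delta)$ for every fixed $r$, unless P = NP. This includes the 2-allocation problem of Mokhtar et al. [16], whose exact solution is NP-hard already with three hubs. When $r$ is part of the input, the excess of the threshold over 1 grows by exactly the factor $1+e^{-2}$, provided that $\chi$ and $\delta$ are within a factor $e+1/e-1$ of each other.

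Two questions remain open. When $r$ is part of the input and the coefficients are more unbalanced, the bounds of Theorem 2.2 do not meet. Also, our tight lower bounds use a growing number of hubs, so they do not determine the best ratio for a fixed $p$.
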